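# Coded Fourier Features for Optimal Linear Relative Positional Encodings in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** FourierLearner-Transformers (FLTs) approximate a relative positional encoding (RPE) mask on $L$ tokens to entrywise accuracy $\varepsilon$ with $O(c^2\varepsilon^{-2}\log L)$ random features. Here $c$ is at least the $L^1$ norm $\gamma$ of the Fourier Transform of the RPE. We introduce *coded Fourier features*, which are also unbiased and apply to arbitrary positions in a space of fixed dimension. Under a mild regularity condition, they need only $O(\gamma^2\varepsilon^{-2})$ features whenever $L$ is polynomial in $1/\varepsilon$. We prove a matching lower bound for each individual RPE, valid against all low-rank approximations. In a polynomial range of lengths we also find the constant: the best rank-$r$ error is $(1+o(1))\gamma/\sqrt r$. Finally, we determine the optimal order for discontinuous local RPEs, which the FLT guarantee does not cover.

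## 1 INTRODUCTION

Relative positional encodings give a Transformer access to the geometry of its input. They add a mask $\mathbf N=[f(x_i-x_j)]$ to the attention logits, where $x_1,\dots,x_L\in\mathbb R^\ell$ are the token positions. Linear attention never forms these logits, but it can absorb a mask that is given in low-rank form.

Choromanski et al. (2024) obtain such a form by sampling frequencies independently from a density $p$. Let $g$ be the Fourier Transform of $f$, and let $c=\||g|/p\|_\infty$. Their main guarantee (Theorem 4.2 there) is that

$$r=O\left(\frac{c^2}{\varepsilon^2}\log\frac L\delta\right)\tag{1}$$

features give entrywise error at most $\varepsilon$ with probability $1-\delta$. The best choice of $p$ gives $c=\gamma:=\|g\|_1$.

This leaves open how many features a given RPE really needs. The logarithm in Eq. (1) comes from a union bound, and even optimal general-purpose dimension reduction retains it once $L\ge r^{1+\Omega(1)}$. Moreover, $c=\infty$ for the window-shaped local RPEs, which gave the best language modeling results in that work.

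In this paper, we replace most of the sampling by an error-correcting code. We cut space into cells, expand the mask in a Fourier series inside each cell, and store the terms along a Reed–Solomon codeword attached to the cell. Two codewords share few coordinates, so the interference between cells is small for every pair of tokens.

Our contributions are the following.

- **A smaller sample complexity.** For mildly regular RPEs and $L/\delta\le\varepsilon^{-O(1)}$, we remove the logarithm from Eq. (1). Under the original assumption alone, we gain an unbounded factor as $\varepsilon\to0$ and $L\to\infty$ with $\log(L/\delta)=o(\log^2(1/\varepsilon))$ (Theorem 4.2).
- **Optimality for each RPE.** For every regular $f$ and $r\ll L\le r^{O(1)}$, the optimal rank-$r$ error has order $\gamma/\sqrt r$. In a smaller polynomial range, the leading constant is exactly 1 (Theorem 4.3).
- **The role of independence.** Independent frequencies lose the logarithm for every fixed $p$. Dependent frequencies remove it while keeping the estimator exactly shift-invariant (Theorems 4.4 and 4.5).
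- **Local RPEs.** For box windows, arbitrary positions and $L\le r^{O(1)}$, we obtain error $O(\log^\ell L/\sqrt r)$, and we show that this order is optimal (Theorem 4.6).

## 2 RELATED WORKS

**Fourier features.** Random Fourier features and random binning are due to Rahimi and Recht (2007). Sriperumbudur and Szabó (2015) give uniform rates for independent frequencies, with a logarithm of the diameter of the domain. Quadrature features (Avron et al., 2016; Dao et al., 2017) converge faster on bounded domains, whereas our bounds do not depend on the diameter. Kim et al. (2026) apply Fourier quadrature to 3D RPE masks.

**Entrywise low-rank approximation.** An RPE mask is a table of inner products of vectors of norm $\sqrt\gamma$. The theorem of Alon and Klartag (2017), strengthened by Jain (2026), therefore gives rank-$r$ error

$$O\left(\gamma\sqrt{\log(2+L/r)/r}\right).\tag{2}$$

This is the best earlier bound we know for general masks and positions. It is optimal for embeddings of arbitrary vectors (Larsen and Nelson, 2017; Alon and Klartag, 2017). Sparse trigonometric approximation has a bound of the same shape (DeVore and Temlyakov, 1995). We remove the logarithm from Eq. (2) for regular masks of polynomial size.

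For intervals and boxes, dimension reduction gives error $O(\log^{\ell+1/2}L/\sqrt r)$; see Alon et al. (2013) and Kashin et al. (2018) for this problem. Malykhin (2025) found the order $r^{-1/2}\log r$ for the related widths of $W^1_1$ in $L_q$, $2<q<\infty$. That is the closest precedent for Theorem 4.6, which concerns the max norm in every dimension.

**Algebraic constructions.** For the identity mask, error $O(r^{-1/2})$ at polynomial size is classical. Graphs of polynomials achieve it (Kautz and Singleton, 1964; Höllig, 1979; DeVore, 2007), and so do character sums (Andersson, 2008). We borrow the polynomial construction, which is also related to the code-based embeddings of Kane and Nelson (2014). We further borrow orthogonal modulation along lines from Wocjan and Beth (2005), and diagonally shifted grids from Chan (1998). Our lower bounds use trace duality in the spirit of Welch (1974). The new step is to distribute the Fourier terms of a general mask over the coordinates of the code, which yields the sharp dependence on the mask.

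## 3 PRELIMINARIES

**RPE masks.** Write $e(t)=\exp(2\pi\mathrm it)$. Except for discontinuous local RPEs, we assume

$$f(x)=\int_{\mathbb R^\ell} g(\xi)e(\xi\cdot x)\,d\xi,\qquad 0<\gamma=\|g\|_1<\infty .$$

Integrability of $g$ is equivalent to $c<\infty$ for some $p$. We do not assume that $f$ is symmetric or positive definite.

Feature maps $\varphi,\psi:\mathbb R^\ell\to\mathbb C^r$ define the estimate $\widehat{\mathbf N}=[\varphi(x_i)^\top\psi(x_j)]$. As in FLT, they are appended to the queries and keys. Features and ranks are complex; taking real parts at most doubles the rank.

For a matrix, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm sum}$ denote the maximum and the sum of the moduli of its entries. The norm $\|\cdot\|_{(r)}$ is the sum of its $r$ largest singular values.

**Regularity.** With $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, put

$$\Lambda(x)=\prod_{a=1}^\ell(1-|x^{(a)}|)_+,\qquad S(x)=\prod_{a=1}^\ell\operatorname{sinc}^2x^{(a)},\qquad F_R(\xi)=R^\ell S(R\xi).$$

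The windowed function $f_R(x)=f(x)\Lambda(x/R)$ has Fourier Transform $g_R=g*F_R$.

**Definition 3.1.** For $R\ge1$, let

$$\tau(R)=\int_{\|\xi\|_\infty>R}|g|+\frac{\ell\gamma}{R^2},\qquad \rho(R)=\|g-g_R\|_1+(\ell+1)\tau(R).$$

We call $f$ *regular* if $\rho(R)=o(1/\sqrt{\log R})$ as $R\to\infty$.

*Discussions.* Since $F_R$ is an approximate identity, $\rho(R)\to0$ for every $g\in L^1$. Regularity only asks for a very slow rate. A sufficient condition is that, for some $a\in(0,1)$,

$$\|g(\cdot-u)-g\|_1=O(|u|^a),\qquad \int|\xi|^a|g(\xi)|\,d\xi<\infty.\tag{3}$$

Indeed, $\int|u|^aF_R(u)\,du=O(R^{-a})$, so Eq. (3) and Markov's inequality give $\rho(R)=O(R^{-a})$.

## 4 METHOD

### 4.1 Coded Fourier features

We first treat kernels that vanish unless two labels agree:

$$M(x,y)=\mathbb I[s(x)=t(y)]\sum_{\nu=1}^K a_\nu\,\alpha_\nu(x)\alpha'_\nu(y),\qquad |\alpha_\nu|,|\alpha'_\nu|\le1,\quad\sum_\nu|a_\nu|\le A.\tag{4}$$

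Fix integers $D,\lambda\ge1$ and a prime $q>DK$. We call the elements of $\mathbb F_q$ *slots*. Give term $\nu$ its own set of

$$m_\nu=D\left\lceil\frac{(q-DK)|a_\nu|}{DA}\right\rceil$$

slots, which is possible because $\sum_\nu m_\nu\le q$. Number these slots by $n(z)=1,\dots,m_\nu$, and for each of them set $\nu(z)=\nu$ and $w_z=a_\nu/m_\nu$. Unused slots have weight zero. Then

$$|w_z|\le A/(q-DK)\quad\text{for all }z.\tag{5}$$

Assign to each label $s$ a pair $(p_s,d_s)$, where $p_s\in\mathbb F_q[z]$ has degree at most $\lambda$ and $d_s\in\mathbb Z_D$. Define features indexed by $(z,u)\in\mathbb F_q^2$:

$$\begin{aligned}U(x)_{z,u}&=\sqrt{w_z}\,\alpha_{\nu(z)}(x)\,e\big(d_{s(x)}n(z)/D\big)\,\mathbb I[p_{s(x)}(z)=u],\\ V(y)_{z,u}&=\sqrt{w_z}\,\alpha'_{\nu(z)}(y)\,e\big(-d_{t(y)}n(z)/D\big)\,\mathbb I[p_{t(y)}(z)=u].\end{aligned}\tag{6}$$

**Theorem 4.1 (Coded decomposition).** *Suppose distinct labels receive distinct pairs, which is possible for up to $Dq^{\lambda+1}$ labels. Then for all $x,y$,*

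$$|U(x)^\top V(y)-M(x,y)|\le\frac{\lambda A}{q-DK}.$$

For an RPE, the labels are the cells of a cubic grid. Call $y$ *interior* to a grid if its cell contains $y+(-R,R)^\ell$. We use $\ell+1$ grids, so that every point is interior to one of them.

> **Algorithm 1: Coded Fourier features**
>
> **Require:** $g$, a radius $R$, a prime $q$, a degree $\lambda$, and a residual budget $r'$.
>
> 1. Set $P=2(\ell+1)R$. For $k=0,\dots,\ell$, grid $k$ has the cells $2kR\mathbf 1+P(m+[0,1)^\ell)$, $m\in\mathbb Z^\ell$. Let $s_k(x)$ be the cell of $x$, and let $k(y)$ be the first grid to which $y$ is interior.
> 2. For $\nu\in\mathbb Z^\ell$ with $\|\nu\|_\infty\le2RP$, set $a_\nu=P^{-\ell}g_R(\nu/P)$, $\alpha_\nu(x)=e(\nu\cdot x/P)$ and $\alpha'_\nu=\overline{\alpha_\nu}$.
> 3. Give every cell an independent uniform polynomial of degree at most $\lambda$ and an independent uniform sign.
> 4. For each grid $k$, form $U_k,V_k$ by Eq. (6) with $D=1$, $A=\gamma$ and $s=t=s_k$. Multiply each vector by the sign of its cell.
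> 5. Draw $r'$ independent features $U',V'$ for the residual in Eq. (9).
> 6. **Return** $\varphi(x)=[U_0(x),\dots,U_\ell(x),U'(x)]$ and $\psi(y)=[0,\dots,V_{k(y)}(y),\dots,0,V'(y)]$.

### 4.2 Theoretical analysis

Our main theorem holds for every $g\in L^1$. All proofs are in Appendix A.

**Theorem 4.2 (Uniform convergence and sample complexity).** *Let $\delta\in(0,1)$, and let $\varepsilon>0$ and $R\ge1$ satisfy $(10(\ell+1)R^2)^\ell\le\gamma/\varepsilon$. Put*

$$\lambda=\left\lceil\frac{\log(L^2/\delta)}{\log(\gamma/\varepsilon)}\right\rceil.$$

*With parameters that do not depend on the positions, Algorithm 1 uses*

$$r\le36(\ell+1)\lambda^2\frac{\gamma^2}{\varepsilon^2}+\left\lceil\frac{16\rho(R)^2}{\varepsilon^2}\log\frac{8L^2}\delta\right\rceil\tag{7}$$

*features. For any $L$ positions, it satisfies $\mathbb E\widehat{\mathbf N}=\mathbf N$ and $\mathbb P(\|\mathbf N-\widehat{\mathbf N}\|_{\max}\le\varepsilon)\ge1-\delta$.*

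To compare with Eq. (1), take $R$ as large as allowed, so that $R\asymp(\gamma/\varepsilon)^{1/(2\ell)}$. The ratio of Eq. (7) to $\gamma^2\varepsilon^{-2}\log(L/\delta)$ is

$$O_\ell\left(\frac1{\log(L/\delta)}+\frac{\log(L/\delta)}{\log^2(\gamma/\varepsilon)}+\frac{\rho(R)^2}{\gamma^2}\right).$$

For every $f$, this tends to zero when $\varepsilon\to0$, $L\to\infty$ and $\log(L/\delta)=o(\log^2(1/\varepsilon))$. If $f$ is regular and $L/\delta\le\varepsilon^{-O(1)}$, then $\lambda=O(1)$ and the second term of Eq. (7) is $o(\varepsilon^{-2})$. In that case $r=O(\gamma^2/\varepsilon^2)$.

We next compare with the best possible approximation, which may depend on the positions. Define

$$\mathcal E_r(f,L)=\sup_{x_1,\dots,x_L}\ \min_{\operatorname{rank}\widehat{\mathbf N}\le r}\|\mathbf N-\widehat{\mathbf N}\|_{\max}.$$

**Theorem 4.3 (Optimal error).** *Fix $f$ and $\beta>1$. Let $r\to\infty$ and $L/r\to\infty$.*

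*(a) For every $f$, $\ \liminf\sqrt r\,\mathcal E_r(f,L)\ge\gamma$.*

*Assume in addition that $f$ is regular and $L\le r^\beta$.*

*(b) We have $\limsup\sqrt r\,\mathcal E_r(f,L)\le2\beta\sqrt{\ell+1}\,\gamma$.*

*(c) If $\beta<1+\frac1{2\ell+2}$, then*
$$\mathcal E_r(f,L)=(1+o(1))\frac{\gamma}{\sqrt r}.$$

*(d) If $\ell=1$, $g$ is supported on $[-\frac12,\frac12]$ and $\beta<\frac32$, then the best rank-$r$ error for the positions $x_i=i$ is also $(1+o(1))\gamma/\sqrt r$.*

The support condition in (d) is a normalization, since integer positions only see frequencies modulo 1.

The next two results show that the logarithm in Eq. (1) is caused by independent sampling.

**Theorem 4.4 (Independent frequencies).** *Fix a density $p$ that is positive wherever $g\ne0$. Consider the FLT estimator $\widehat f(t)=\frac1r\sum_{k=1}^r\frac{g(\xi_k)}{p(\xi_k)}e(\xi_k\cdot t)$ with i.i.d. $\xi_k\sim p$. If $L\to\infty$ and $r\ge\log L$, there are deterministic positions for which*

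$$\mathbb P\left(\max_{i,j}|(\widehat f-f)(x_i-x_j)|>\frac\gamma8\sqrt{\frac{\log L}r}\right)\to1.$$

**Theorem 4.5 (Dependent frequencies).** *Fix a regular $f$ and $\beta>0$. Let $\varepsilon$ be sufficiently small, and let $\delta\in(0,1)$ and $L/\delta\le(\gamma/\varepsilon)^\beta$. There is a random sum $\widehat f(t)=\sum_{k=1}^rb_ke(\xi_k\cdot t)$ with $r\le C_{\ell,\beta}\gamma^2/\varepsilon^2$ such that, for any $L$ positions,*

$$\mathbb P\left(\max_{i,j}|(\widehat f-f)(x_i-x_j)|\le\varepsilon\right)\ge1-\delta.$$

### 4.3 Families of RPEs

**Gaussian mixture RPEs.** Here $g$ is a Schwartz function, so Eq. (3) holds. The mixture weights may have any signs.

**Shift-invariant kernels.** The spectral densities of the Gaussian, Laplace and Matérn kernels have integrable gradients and a finite moment of positive order. Hence Eq. (3) holds, and $\gamma=f(0)$.

**Local RPEs.** Products of tent functions satisfy Eq. (3) for the same reasons. The box window

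$$f_{\mathbf v}(t)=\prod_{a=1}^\ell\mathbb I[|t^{(a)}|\le v_a]$$

has $\gamma=\infty$, but Theorem 4.1 can still be applied at several scales. Let $B$ be the maximum, over axes $a$ and tokens $j$, of the number of distinct values $x_i^{(a)}$ within distance $v_a$ of $x_j^{(a)}$. We always have $1\le B\le L$.

**Theorem 4.6 (Local RPEs).** *Fix $\ell$ and $1<\beta_0\le\beta$. There is a constant $C$ such that the following holds for all $r\ge C$ and $L\le r^\beta$.*

*(a) For all radii and positions, the mask of $f_{\mathbf v}$ has an explicit approximation of rank at most $r$ with entrywise error at most $C\log^\ell(2B)/\sqrt r$.*

*(b) Suppose the positions form the grid $\{1,\dots,m\}^\ell$ with $L=m^\ell\ge r^{\beta_0}$, and all radii equal an integer $v\in[1,m/4]$. Then every approximation of rank at most $r$ has error at least $C^{-1}\log^\ell(2B)/\sqrt r$.*

For a sequence with window radius $v$, the optimal error in this range is therefore $\Theta(\log(2v)/\sqrt r)$.

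## 5 CONCLUSIONS

Coded Fourier features remove the logarithm from the FLT sample complexity for regular RPEs on inputs of polynomial length. The resulting error $\|g\|_1/\sqrt r$ has the optimal order for each such RPE, and in a polynomial range it is also the exact asymptotic optimum. The same construction gives the optimal order for local RPEs.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.
- J. Andersson. On some power sum problems of Montgomery and Turán. *IMRN*, 2008.
- H. Avron, V. Sindhwani, J. Yang, M. Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. *JMLR*, 2016.
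- T. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
- K. Choromanski, S. Li, et al. Learning a Fourier Transform for linear relative positional encodings in Transformers. *AISTATS*, 2024. arXiv:2302.01925.
- T. Dao, C. De Sa, C. Ré. Gaussian quadrature for kernel features. *NeurIPS*, 2017.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- R. DeVore, V. Temlyakov. Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.*, 1995.
- K. Höllig. Approximationszahlen von Sobolev-Einbettungen. *Math. Ann.*, 1979.
- V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
- D. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.
- B. Kashin, Yu. Malykhin, K. Ryutin. Kolmogorov width and approximate rank. *Proc. Steklov Inst. Math.*, 2018.
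- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- B. Kim, A. Sehanobish, A. Dubey, M. Oh, K. Choromanski. RelFlexformer: efficient attention 3D-Transformers for integrable relative positional encodings. arXiv:2605.10706, 2026.
- K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
- Yu. Malykhin. Kolmogorov widths of the class $W_1^1$. arXiv:2502.06716, 2025.
- T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. *NeurIPS*, 2015.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- P. Wocjan, T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 2005.

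## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Coded decomposition

*Proof of Theorem 4.1.* Write $s=s(x)$ and $t=t(y)$. By Eq. (6),

$$U(x)^\top V(y)=\sum_{z:\,p_s(z)=p_t(z)}w_z\,\alpha_{\nu(z)}(x)\alpha'_{\nu(z)}(y)\,e\big((d_s-d_t)n(z)/D\big).$$

If $s=t$, the slots of term $\nu$ have total weight $a_\nu$, so the sum equals $M(x,y)$. If $s\ne t$, then $M(x,y)=0$ and there are two cases.

- If $p_s=p_t$, then $d_s\ne d_t$. The slots of each term sum to zero, because $D$ divides $m_\nu$.
- If $p_s\ne p_t$, the sum has at most $\lambda$ terms, each bounded by Eq. (5). ∎

### A.2 Uniform convergence and sample complexity

Call a kernel $E$ *$\eta$-samplable* if $E(x,y)=\mathbb E[\alpha(x)\alpha'(y)]$ for random functions with $|\alpha(x)\alpha'(y)|\le\eta$ for all $x,y$. We use three facts.

- The kernel $\int e(\xi\cdot(x-y))\,d\mu(\xi)$ is samplable with $\eta$ equal to the total variation of $\mu$. To see this, sample $\xi$ in proportion to $|\mu|$.
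- Under products of kernels the parameters multiply, by independent sampling.
- Under sums they add: pick summand $i$ with probability $\eta_i/(\eta_1+\eta_2)$ and divide by that probability.

The first lemma is the argument behind Eq. (1).

**Lemma A.1.** *If $E$ is $\eta$-samplable, the average of $r'$ independent samples is unbiased and uses $r'$ features. The probability that its error exceeds $\varepsilon$ on any of $L^2$ given pairs is at most $4L^2\exp(-r'\varepsilon^2/(4\eta^2))$.*

*Proof.* Apply Hoeffding's inequality with threshold $\varepsilon/\sqrt2$ to the real and imaginary parts, and take a union bound. ∎

**Lemma A.2.** *Let $R\ge1$ and $P\ge2R$. Put $a_\nu=P^{-\ell}g_R(\nu/P)$ for $\nu\in\mathbb Z^\ell$, and $\mathcal K=\{\nu:\|\nu\|_\infty\le2RP\}$. Then*

$$K:=|\mathcal K|\le(5RP)^\ell,\qquad\sum_\nu|a_\nu|\le\gamma,\qquad\sum_{\nu\notin\mathcal K}|a_\nu|\le\tau(R).$$

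*If $y$ is interior to a cubic grid of side $P$ with cell map $s$, then for every $x$,*

$$f_R(x-y)=\mathbb I[s(x)=s(y)]\sum_\nu a_\nu e(\nu\cdot(x-y)/P).$$

*Proof.* The bound on $K$ is immediate. Since $\Lambda(Pm/R)=0$ for every nonzero $m\in\mathbb Z^\ell$, Poisson summation gives

$$\sum_\nu P^{-\ell}F_R(\nu/P-\xi)=1\quad\text{for all }\xi.\tag{8}$$

Integrating against $|g(\xi)|$ shows that $\sum_\nu|a_\nu|\le\gamma$.

The terms of Eq. (8) form a product distribution on $\nu$. If $\|\xi\|_\infty\le R$ and $\nu\notin\mathcal K$, some coordinate $u$ of $\nu/P-\xi$ has $|u|>R$. Since $R\operatorname{sinc}^2(Ru)\le1/(\pi^2Ru^2)$, the probability of this for a given coordinate is at most

$$\frac2{\pi^2R}\left(\frac1{PR^2}+\frac1R\right)\le\frac1{R^2}.$$

So $\nu\notin\mathcal K$ has probability at most $\ell/R^2$ for these $\xi$, and at most 1 for all others. Integrating against $|g(\xi)|$ gives the bound $\tau(R)$.

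Finally, the $a_\nu$ are the Fourier coefficients of the continuous periodic function $\sum_mf_R(\cdot+Pm)$, and its Fourier series converges absolutely. The function $f_R(\cdot-y)$ vanishes outside the cell of $y$. If $x$ is outside that cell, both sides of the claimed identity vanish. If $x$ is inside, then $x+Pm$ is outside for every $m\neq0$, so the periodization at $x-y$ equals $f_R(x-y)$. ∎

*Proof of Theorem 4.2.* Each coordinate of $y$ is at distance less than $R$ from at most one point of $2R\mathbb Z$. Each such point is a cell boundary of exactly one grid. Thus the $\ell$ coordinates rule out at most $\ell$ grids, and $k(y)$ exists.

Put $\chi(x,y)=\mathbb I[s_{k(y)}(x)=s_{k(y)}(y)]$. Lemma A.2 gives $f(x-y)=M(x,y)+E(x,y)$, where

$$\begin{aligned}M(x,y)&=\chi(x,y)\sum_{\nu\in\mathcal K}a_\nu e(\nu\cdot(x-y)/P),\\E(x,y)&=(f-f_R)(x-y)+\chi(x,y)\sum_{\nu\notin\mathcal K}a_\nu e(\nu\cdot(x-y)/P).\end{aligned}\tag{9}$$

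*The residual.* Attach fresh independent signs $\sigma$ to the cells of all grids. Then

$$\chi(x,y)=\mathbb E\Big[\Big(\sum_{k=0}^\ell\sigma_{s_k(x)}\Big)\sigma_{s_{k(y)}(y)}\Big].$$

So $\chi$ is $(\ell+1)$-samplable, and $E$ is $\rho(R)$-samplable. Let $r'$ be the second term of Eq. (7). By Lemma A.1, the estimate of $E$ is unbiased and has error at most $\varepsilon/2$ with probability at least $1-\delta/2$.

*The coded part.* Put $\Gamma=\gamma/\varepsilon$. The assumption on $R$ gives $K\le\Gamma$. By Bertrand's postulate, choose a prime $q\in[3\lambda\Gamma,6\lambda\Gamma]$. The coded part has $(\ell+1)q^2$ features, which accounts for the first term of Eq. (7).

Its contribution to $\varphi(x)^\top\psi(y)$ is $U_{k(y)}(x)^\top V_{k(y)}(y)$. If $\chi(x,y)=1$, this equals $M(x,y)$. Otherwise it carries a product of two independent signs and has mean zero. Hence it is unbiased.

The probability that two occupied cells of some grid receive the same polynomial is at most

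$$(\ell+1)\binom L2q^{-\lambda-1}\le\frac{\ell+1}q\cdot\frac{L^2}{2\Gamma^\lambda}\le\frac\delta2.$$

Outside this event, Theorem 4.1 bounds the error by $\lambda\gamma/(q-K)\le\lambda\gamma/(2\lambda\Gamma)=\varepsilon/2$. Adding the two errors proves the theorem. ∎

### A.3 Optimal error

**Lemma A.3.** *Let $\mathbf N,\widehat{\mathbf N},\mathbf O$ be $n\times n$ matrices with $\operatorname{rank}\widehat{\mathbf N}\le r$ and $\|\mathbf O\|_{\rm op}\le1$. Then*

$$|\operatorname{tr}(\mathbf{NO}^*)|\le\|\mathbf{NO}^*\|_{(r)}+\|\mathbf N-\widehat{\mathbf N}\|_{\max}\left(\|\mathbf O\|_{\rm sum}+n\sqrt r\right).$$

*Proof.* Let $\mathbf E=\mathbf N-\widehat{\mathbf N}$, and let $\Pi$ be the orthogonal projection onto the column space of $\widehat{\mathbf N}$. Then $\mathbf N=\Pi\mathbf N+\mathbf E-\Pi\mathbf E$. Multiply by $\mathbf O^*$ and take traces. The first term is at most $\|\mathbf{NO}^*\|_{(r)}$ in modulus, by von Neumann's trace inequality. The second is at most $\|\mathbf E\|_{\max}\|\mathbf O\|_{\rm sum}$. The third is at most $\|\Pi\|_F\|\mathbf E\|_F\le\sqrt r\,n\|\mathbf E\|_{\max}$. ∎

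*Proof of Theorem 4.3, lower bounds.* Fix $h>0$, and put $m=\lfloor L^{1/\ell}\rfloor$ and $n=m^\ell$. Then $n/r\to\infty$. By passing to a submatrix, it suffices to treat the positions $h\{1,\dots,m\}^\ell$.

For an integrable function $G$ on the torus $[-\frac12,\frac12]^\ell$, define

$$\mathbf T(G)=\left[\int G(\theta)e((i-j)\cdot\theta)\,d\theta\right]_{i,j\in\{1,\dots,m\}^\ell}.$$

Parseval's identity gives $\|\mathbf T(G)\|_{\rm op}\le\|G\|_\infty$. As an integral of rank-one matrices, $\mathbf T(G)$ has nuclear norm at most $n\|G\|_1$.

The mask is $\mathbf N=\mathbf T(G)$ for $G(\theta)=h^{-\ell}\sum_{k\in\mathbb Z^\ell}g((\theta+k)/h)$. Separating the term $k=0$ shows that

$$\|G\|_1\ge\gamma-2\int_{\|\xi\|_\infty>1/(2h)}|g|.\tag{10}$$

Splitting $G$ at height $b$ gives $\|\mathbf N\|_{(r)}\le rb+n\int_{|G|>b}|G|$. With $b=\sqrt{n/r}$, this is $o(n)$.

Fix $\eta>0$. Choose a trigonometric polynomial $H$ with $|H|\le1$ and $|\int G\overline H|\ge\|G\|_1-\eta$. A Fejér mean of the phase of $G$ has these properties if its order is large enough. Put $\mathbf O=\mathbf T(H)$. Since $H$ is fixed,

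$$\|\mathbf O\|_{\rm op}\le1,\qquad\|\mathbf O\|_{\rm sum}=O(n),\qquad\frac1n\operatorname{tr}(\mathbf{NO}^*)\to\int G\overline H.$$

Also $\|\mathbf{NO}^*\|_{(r)}\le\|\mathbf N\|_{(r)}=o(n)$. For every $\widehat{\mathbf N}$ of rank at most $r$, Lemma A.3 now yields

$$\|\mathbf N-\widehat{\mathbf N}\|_{\max}\,(\sqrt r+O(1))\ge\|G\|_1-\eta-o(1).$$

Let $r\to\infty$, then $\eta\to0$, and then $h\to0$. By Eq. (10), this proves (a). For the lower bound in (d), take $h=1$, so that $G=g$ almost everywhere. ∎

*Proof of Theorem 4.3, upper bounds.* Fix $\eta\in(0,1/4)$, and put $R=r^\kappa$ for a sufficiently small $\kappa=\kappa(\ell,\beta)>0$. By Lemma A.1 and regularity, every $\rho(R)$-samplable matrix has an approximation of rank at most $\eta r$ with error

$$O\left(\rho(R)\sqrt{\log L/(\eta r)}\right)=o(r^{-1/2}).$$

This handles the residual in each part. In each part we let $\eta\to0$ at the end.

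(b) By the prime number theorem, there is a prime $q$ with $(1-3\eta)r\le(\ell+1)q^2\le(1-2\eta)r$. Put $\lambda=\lfloor2\beta\rfloor$. Then $K=o(q)$, and $q^{\lambda+1}\ge L$ for large $r$. Use the decomposition in Eq. (9), and give distinct polynomials to the occupied cells of each grid. By Theorem 4.1, the coded part has error at most

$$\frac{\lambda\gamma}{q-K}\le(1+o(1))\frac{2\beta\sqrt{\ell+1}\,\gamma}{\sqrt{(1-3\eta)r}}.$$

(c) Use a single grid of side $P=2\ell RL/(\eta r)$. Under a uniform random shift, a given position fails to be interior with probability at most $2\ell R/P=\eta r/L$. So some shift leaves at most $\eta r$ positions that are not interior. Represent their columns exactly, at a cost of at most $\eta r$ in rank.

By Lemma A.2, the remaining columns split as in Eq. (9), now with one grid. The residual is again $\rho(R)$-samplable. Choose a prime $q$ with $(1-3\eta)r\le q^2\le(1-2\eta)r$, and put $\lambda=1$ and $D=\lceil L/q^2\rceil$. There are at most $L\le Dq^2$ labels. Since $(\beta-1)(\ell+1)<1/2$ and $\kappa$ is small,

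$$DK=O\big((L/r)^{\ell+1}R^{2\ell}\big)=o(q).$$

Theorem 4.1 gives error at most $(1+o(1))\gamma/\sqrt{(1-3\eta)r}$. The total rank is at most $q^2+2\eta r\le r$.

(d) Proceed as in (c). Only $L/P+2\le q^2$ cells can be occupied, so we may take $D=1$. Then $DK=O(R^2L/r)=o(q)$, because $\beta<3/2$. ∎

### A.4 Independent frequencies

*Proof of Theorem 4.4.* Put $W_k=g(\xi_k)/p(\xi_k)$, so that $\mathbb E|W_k|=\gamma$. Take $x_1=0$ and $x_i=(T^i,0,\dots,0)$ for $i\ge2$.

First let $T\to\infty$ with $r$ and $L$ fixed. By the Riemann–Lebesgue lemma, $f(x_i)\to0$ for $i\ge2$. The same lemma gives $\mathbb E[b(W_k)e(\xi_k\cdot\sum_{i\ge2}n_ix_i)]\to0$ for every bounded measurable $b$ and every nonzero integer vector $(n_i)$. Hence the errors $(\widehat f-f)(x_i-x_1)$, $i\ge2$, converge jointly in law to $\frac1r\sum_kW_kZ_{ik}$. Here the $Z_{ik}$ are uniform on the unit circle, independent of each other and of the $W_k$.

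We now bound these limiting variables. Split $\{1,\dots,r\}$ into $m=\lfloor\frac13\log L\rfloor$ groups of size at most $2r/m$, and condition on the $W_k$. For a group $J$ and an index $i$, the variable $Y=\operatorname{Re}\sum_{k\in J}W_kZ_{ik}$ is symmetric, with

$$\mathbb EY^2=\frac12\sum_{k\in J}|W_k|^2\ge\frac m{4r}\Big(\sum_{k\in J}|W_k|\Big)^2,\qquad\mathbb EY^4\le3(\mathbb EY^2)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(Y\ge\frac12\sqrt{\mathbb EY^2})\ge3/32$. This event holds in all groups with probability at least $(3/32)^m\ge L^{-0.8}$, independently over $i$. So, with probability tending to 1, some $i$ satisfies

$$\Big|\frac1r\sum_kW_kZ_{ik}\Big|\ge\frac14\sqrt{\frac mr}\cdot\frac1r\sum_k|W_k|.$$

The last average tends to $\gamma$ in probability, and $1/(4\sqrt3)>1/8$. This proves the claim for the limiting law. The event in the theorem is open, so the portmanteau theorem transfers the claim to a sufficiently large $T=T(r,L)$. ∎

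### A.5 Dependent frequencies

*Proof of Theorem 4.5.* Put $d=\lceil4\beta\rceil+3$ and $n=\ell+d$. Choose a prime $q\in[C_0\gamma/\varepsilon,2C_0\gamma/\varepsilon]$, where $C_0=C_0(\ell,\beta)\ge1$ is fixed at the end. Apply Lemma A.2 with $R=q^{1/(4\ell)}$ and $P=R^2$. For small $\varepsilon$, we have $P\ge2R$ and $K\le5^\ell q^{3/4}\le q/2$. Define

$$Q(t)=\sum_{\nu\in\mathcal K}a_\nu e(\nu\cdot t/P),\qquad f_0(t)=S(t/P)Q(t).$$

Note that $|Q|\le\gamma$.

*Step 1: reduction to $f_0$.* Let $Ih=\sum_{\nu\in\mathbb Z^\ell}h(\nu/P)\Lambda(P\,\cdot-\nu)$ denote multilinear interpolation. The Fourier Transform $g_0$ of $f_0$ is the part of the sum $Ig_R$ with $\nu\in\mathcal K$. Hence $\|g_0-Ig_R\|_1\le\tau(R)$.

In one dimension, $\|Ih-h\|_1\le\|h'\|_1/P$. Every translate of $F_R$ is a product of $\ell$ probability densities whose derivatives have $L^1$ norm $O(R)$. By Eq. (8), their interpolants are also probability densities. Replacing one factor at a time and then integrating against $|g|$ gives $\|Ig_R-g_R\|_1=O(\ell\gamma R/P)$. Therefore

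$$\|g-g_0\|_1\le\rho(R)+O(\ell\gamma/R)=o(1/\sqrt{\log q}).$$

By Lemma A.1, $o(q^2)$ independent Fourier features approximate $f-f_0$ to within $\varepsilon/2$ at all differences $x_i-x_j$, with probability at least $1-\delta/2$.

*Step 2: a coded exponential sum.* Let $\Phi(y)=|q^{-1}\sum_{k=0}^{q-1}e(ky/q)|^2$. This function is $q$-periodic, its frequencies are $k/q$ with $|k|<q$, and

$$\sum_{u\in\mathbb F_q}\Phi(y-u)=1,\qquad\int_0^q\Phi=1,\qquad 1\ge\Phi(y)\ge\operatorname{sinc}^2y\ge1-\frac{\pi^2y^2}3.$$

For $|y|\le q/2$ we also have $\Phi(y)\le\operatorname{sinc}^2y+q^{-2}$, because $\sin^{-2}x-x^{-2}\le1$ for $0<|x|\le\pi/2$.

Draw $\omega_1,\dots,\omega_d$ independently and uniformly from $(P\sqrt q)^{-1}[-1,1]^\ell$. Define a linear map $y:\mathbb R^\ell\to\mathbb R^n$ and a probability distribution $\pi_t$ on $\mathbb F_q^n$ by

$$y(t)=(t/P,\ \omega_1\cdot t,\dots,\omega_d\cdot t),\qquad\pi_t(u)=\prod_{i=1}^n\Phi(y_i(t)-u_i).$$

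For $z\in\mathbb F_q$, let $\mathcal H_z=\{u:u_1+u_2z+\dots+u_nz^{n-1}=0\}$. Allocate slots to the terms of $Q$ as in Sec. 4.1, with $D=1$ and $A=\gamma$. Put

$$\widehat f_0(t)=\sum_zw_z\,e(\nu(z)\cdot t/P)\,\pi_t(\mathcal H_z).$$

The vector $u=0$ lies in every $\mathcal H_z$, and any other vector lies in fewer than $n$ of them. By Eq. (5),

$$|\widehat f_0(t)-\pi_t(0)Q(t)|\le2n\gamma/q.\tag{11}$$

To count frequencies, expand $\pi_t(\mathcal H_z)$ in the functions $e(k\cdot y(t)/q)$ with $k\in\mathbb Z^n$ and $\|k\|_\infty<q$. Each coefficient contains the factor $\sum_{u\in\mathcal H_z}e(-k\cdot u/q)$. This factor vanishes unless $k\bmod q$ lies on the line $\mathcal H_z^\perp$. That line has $q$ points, and each has at most $2^n$ lifts $k$. So $\widehat f_0$ has at most $2^nq^2$ frequencies.

*Step 3: comparing $\pi_t(0)$ with $S(t/P)$.* We use the bounds

$$\|t\|_\infty^2S(t/P)\le P^2/\pi^2,\qquad|\omega_i\cdot t|\le\ell\|t\|_\infty/(P\sqrt q).$$

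If $\|t\|_\infty\le qP/2$, these bounds and the properties of $\Phi$ give

$$|\pi_t(0)-S(t/P)|\le\frac\ell{q^2}+S(t/P)\sum_{i=1}^d\big(1-\Phi(\omega_i\cdot t)\big)\le\frac\ell{q^2}+\frac{d\ell^2}{3q}.$$

If $\|t\|_\infty>qP/2$, then $S(t/P)\le1/q$. Condition on all coordinates of $\omega_i$ except one at which $t$ has largest modulus. Then $\omega_i\cdot t$ is uniform on an interval of length $T\ge\sqrt q$, so

$$\mathbb E\,\Phi(\omega_i\cdot t)\le(T/q+1)/T\le2/\sqrt q.$$

Independence and Markov's inequality give $\mathbb P(\pi_t(0)>1/q)\le q(2/\sqrt q)^d$. Since $L^2/\delta\le q^{2\beta}$, the union bound over all such differences is at most $2^d\delta/\sqrt q$. This is at most $\delta/2$ for small $\varepsilon$.

Together with Eq. (11), this shows that $|\widehat f_0-f_0|\le C_1\gamma/q$ at all differences with probability at least $1-\delta/2$, where $C_1=2n+\ell+d\ell^2$. Take $C_0=2C_1$ and add the features from Step 1. ∎

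### A.6 Local RPEs

*Proof of Theorem 4.6(a).* Put $b=\min\{B+1,\lfloor r^{1/(4\ell)}\rfloor\}\ge2$, and let $h$ be the least integer with $b^h>B$. Since $B\le r^\beta$, we have $h=O_{\ell,\beta}(1)$.

On each axis, replace the distinct coordinate values by $0,1,2,\dots$ in increasing order. For each key and axis, the window then selects an interval $I$ of at most $B$ integers.

Split $I$ into maximal intervals of the form $[sb^i,(s+1)b^i)$. Their levels satisfy $0\le i<h$. The parent of a maximal interval meets $I$ without being contained in it, so it contains an endpoint of $I$. Each level therefore involves at most two parents, and the selected children of a parent are consecutive. Thus

$$\mathbb I[x\in I]=\sum_{i=0}^{h-1}\sum_{\sigma=1}^2\mathbb I\big[\lfloor x/b^{i+1}\rfloor=t_{i\sigma}\big]\;\mathbb I\big[\lfloor x/b^i\rfloor\bmod b\in J_{i\sigma}\big],$$

where the integer $t_{i\sigma}$ and the possibly empty interval $J_{i\sigma}$ depend only on $I$.

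The indicator of an interval $J\subseteq\{0,\dots,b-1\}$ has the expansion $\sum_{-b/2<\nu\le b/2}c_\nu(J)e(\nu u/b)$. Summing a geometric series gives $|c_\nu(J)|\le a_\nu:=1/\max\{1,2|\nu|\}$, and $\sum_\nu a_\nu\le2+\log b$.

Now multiply over the axes, and absorb the ratios $c_\nu(J)/a_\nu$ into the key functions $\alpha'_\nu$. The mask becomes a sum of $(2h)^\ell$ matrices of the form in Eq. (4). Each has at most $2L$ labels, with

$$K=b^\ell\le r^{1/4},\qquad A=(2+\log b)^\ell.$$

Choose a prime $q$ with $r/4\le(2h)^\ell q^2\le r$, and put $D=1$ and $\lambda=\lfloor2\beta\rfloor$. For large $r$, we have $q\ge2K$ and $q^{\lambda+1}\ge2L$. Apply Theorem 4.1 to each summand. The total rank is at most $r$, and the total error is at most

$$(2h)^\ell\,\frac{2\lambda(2+\log b)^\ell}q=O_{\ell,\beta}\left(\frac{\log^\ell(2B)}{\sqrt r}\right).\qquad∎$$

*Proof of Theorem 4.6(b).* Here $B=2v+1$ and $\mathbf N=\mathbf N_1^{\otimes\ell}$, where $\mathbf N_1=[\mathbb I[|i-j|\le v]]_{i,j\le m}$. Put

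$$k=\min\big\{v,\lfloor(L/r)^{1/\ell}/256\rfloor\big\},\qquad H_k=\sum_{d=1}^k\frac1d.$$

Since $r^{\beta_0}\le L\le r^\beta$ and $r$ is large, we have $k\ge1$, $H_k=\Omega(\log(2B))$ and $H_k^\ell\le\sqrt r$.

Define $\zeta(v+1-d)=1/(4d)$ and $\zeta(v+1+d)=-1/(4d)$ for $1\le d\le k$, and let $\zeta=0$ elsewhere. Put $\mathbf O_1=[\zeta(i-j)]_{i,j\le m}$. The classical inequality $|\sum_{d\le k}\sin(d\theta)/d|\le2$ bounds the symbol of $\mathbf O_1$ by 1, so $\|\mathbf O_1\|_{\rm op}\le1$. Moreover,

$$\|\mathbf O_1\|_{\rm sum}\le mH_k,\qquad\operatorname{tr}(\mathbf N_1\mathbf O_1^*)=\sum_{d=1}^k\frac{m-(v+1-d)}{4d}\ge\frac{mH_k}8.$$

Entry $(i,i')$ of $\mathbf N_1\mathbf O_1^*$ is the sum of $\zeta(i'-j)$ over an interval of indices $j$ that depends only on $i$. The function $j\mapsto\zeta(i'-j)$ has sum zero and is supported in a block of $2k+1$ consecutive integers. So the entry vanishes unless this block contains an endpoint of the interval. Each row therefore has at most $6k$ nonzero entries, each of modulus at most $H_k/4$. It follows that $\|\mathbf N_1\mathbf O_1^*\|_F\le\sqrt{km}\,H_k$.

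Apply Lemma A.3 with $\mathbf O=\mathbf O_1^{\otimes\ell}$, use $\|\cdot\|_{(r)}\le\sqrt r\|\cdot\|_F$, and divide by $L$. This gives

$$(H_k/8)^\ell\le H_k^\ell\sqrt{rk^\ell/L}+\|\mathbf N-\widehat{\mathbf N}\|_{\max}\,(H_k^\ell+\sqrt r).$$

By the choice of $k$, $\sqrt{rk^\ell/L}\le16^{-\ell}\le8^{-\ell}/2$. Hence $\|\mathbf N-\widehat{\mathbf N}\|_{\max}\ge(H_k/8)^\ell/(4\sqrt r)$. ∎

### A.7 Discussions on the scope of the results

Some restriction on $L$ is necessary for removing the logarithm. Alon (2009) considers real $L\times L$ matrices whose diagonal entries have modulus at least $1/2$ and whose other entries have modulus at most $\varepsilon$. For $1/(2\sqrt L)\le\varepsilon<1/4$, he proves that their rank is $\Omega(\log L/(\varepsilon^2\log(1/\varepsilon)))$. If $f(0)=\gamma=1$, widely separated positions make the mask arbitrarily close to the identity. So for constant $\delta$, the factor $\lambda^2$ in Eq. (7) cannot be reduced below order $\lambda$.

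We do not close the gap between $\lambda$ and $\lambda^2$. In particular, we do not improve Eq. (1) when $\log L\gg\log^2(1/\varepsilon)$. In that range a factor $\log(1/\varepsilon)$ separates the known bounds even for the identity matrix (see Milo, 2026).

Like Eq. (1), our guarantees concern the mask of a fixed RPE function, and they do not address training or the linearization of the softmax. The gains are asymptotic, and we make no empirical claims. The estimator of Theorem 4.5 is not claimed to be unbiased, and its constant is exponential in $\ell+\beta$.
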